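\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Locally Minimax Regret for Bandits with Mean Bounds:\\ The Price of Adaptation is $\log\log n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stochastic bandits with rewards in $[0,1]$ in which each arm comes with an interval containing its mean. The regret theorem of Sharma, Basu, Shanmugam and Shakkottai for their GLUE algorithm charges $\log n$ to every suboptimal arm whose interval reaches the best mean. We introduce an explicit instance-dependent quantity $\Lambda_n$ that also accounts for how far the intervals reach. It can be polynomially smaller than both the regret of GLUE and the worst-case regret for the given intervals. Our anytime algorithm, Priced Under-Explore (PRUE), has regret $O(\Lambda_n\log\log n+\log n)$ on every instance and at every horizon. Whenever $\Lambda_n$ exceeds the noise level of a single arm by a constant factor, it is also a local minimax lower bound, up to a constant. We prove that no policy can avoid the factor $\log\log n$. PRUE also has logarithmic regret, with an asymptotic constant no larger than that proved for GLUE.
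\end{abstract}

\section{Introduction}

We study a stochastic multi-armed bandit in which the agent knows an interval $[l_k,u_k]$ around the mean of each arm $k$. Such intervals arise from confounded logs, which usually confine the effect of an action to a range without identifying it \cite{zb,sbss}. We ask how much regret the intervals save on a given instance within a given number $n$ of rounds.

Existing algorithms discard the arms with $u_k<\max_i l_i$ and clip the remaining indices at their upper bounds. Sharma et al.\ \cite{sbss} add reduced exploration rates $\psi_k$ to obtain GLUE. Let $\mu^*$ be the best mean and $\Delta_k$ the gaps. Let $K_1(\delta)$ be the set of suboptimal arms with $u_k<\mu^*-\delta$, and $K_2(\delta)$ the set of the other suboptimal arms. Their regret theorem \cite[Theorem 6]{sbss} has the form
\begin{equation}\label{eq:glue}
R_n\le\sum_{k\in K_1(\delta)}\frac{5\psi_*^2\Delta_k}{(\mu^*-u_k)^2}
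+\sum_{k\in K_2(\delta)}\frac{(2+o(1))\,\psi_k^2\log n}{\Delta_k}.
\end{equation}
This is the theorem we improve.

The second sum in \eqref{eq:glue} is the same whether $u_k$ exceeds $\mu^*$ by a constant or by $1/n$. Yet overlooking arm $k$ can cost at most $n(u_k-\mu^*)$. The effort spent on an arm should therefore depend on this \emph{headroom} $u_k-\mu^*$, and on how many other arms compete for the same rounds. The agent knows neither the headroom nor the cost of those other arms, and has to adapt to both. Our contributions are as follows.

\textbf{Contribution 1: A regret bound for every instance and horizon.} We define a complexity $\Lambda_n$ in terms of the means and their bounds. We give an algorithm, PRUE, with regret $O(\Lambda_n\log\log n+\log n)$, where the constant is universal (Theorem~\ref{thm:upper}). There are instances on which this bound is sublinear while GLUE has linear regret.

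\textbf{Contribution 2: A local lower bound.} Consider a policy that is told $n$ and the means, after which the means may be lowered slightly and one of them raised. It still suffers regret $\Omega(\Lambda_n)$, unless $\Lambda_n$ is of the order of the noise in a single arm (Theorem~\ref{thm:lower} and Corollary~\ref{cor:local}).

\textbf{Contribution 3: The price of adaptation.} Every policy loses a factor $\Omega(\log\log n)$ against this local benchmark on some instance (Theorem~\ref{thm:loglog}). The ratio attained by PRUE thus has the best possible order.

\subsection{Related Work}

Zhang and Bareinboim \cite{zb} introduced the clipped policy B-kl-UCB. Gong, You and Zhang \cite{gyz} give gap-dependent and worst-case results for truncated UCB indices. Mean bounds also form a structured bandit, for which asymptotic optimality is studied in \cite{cmp} and bounded regret in \cite{lm}. The latter paper has an iterated logarithm in its bound for a two-armed boundary case. Offline samples with a known bias bound give a related model \cite{cl,pmrm}. These works measure optimality either as $n\to\infty$ or in the worst case over a class of instances. We measure it near each instance at finite $n$.

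Without side information, the closest work is Lattimore's finite-time instance-dependent theory for Gaussian rewards \cite{lat}. Like that work and MOSS \cite{ab}, we match the confidence of a decision to the loss at stake. For bounded rewards, the optimal asymptotic constant \cite{bk,ht} can be combined with the minimax rate \cite{ghms}, and bounds that scale with $\mu^*(1-\mu^*)$ appear in \cite{qjz}.

Several of our tools are borrowed. One of our two indices is the confidence bound obtained from Cover's universal portfolio \cite{cover,oj}, and such martingales are a known route to asymptotic optimality \cite{ajk}. The other trades reward against likelihood, in the spirit of reward-biased estimation \cite{kb}. Our use of observed shortfalls resembles regret balancing \cite{app}, and restarts with growing budgets are classical \cite{lsz}. Theorem~\ref{thm:loglog} builds on Farrell's multi-scale argument \cite{farrell}, with many gap scales placed in one instance as in the gap-entropy bounds for best-arm identification \cite{clq}.

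\section{Bandits with Mean Bounds}\label{sec:setting}

Arm $k\in[K]$ gives i.i.d.\ rewards from a law $\nu_k$ on $[0,1]$. Its mean $\mu_k$ lies in a known interval $[l_k,u_k]\subseteq[0,1]$. In round $t$ the agent plays $A_t$ and observes $Y_t$. We write $*$ for an optimal arm, $T_k(n)$ for the number of plays of arm $k$ in $n$ rounds, and
\[
\Delta_k=\mu^*-\mu_k,\qquad V=\mu^*(1-\mu^*),\qquad R_n=\E\sum_{t\le n}(\mu^*-Y_t).
\]
We assume $\mu^*>0$, since otherwise there is no regret. The variance of arm $k$ is at most $\mu^*(1-\mu_k)\le V+\Delta_k$. The Bernoulli divergence is $\kl$, and $\log_+z=\log\max\{1,z\}$. The letter $C$ denotes a universal constant that may change from line to line.

We number the arms so that $l_1=\max_kl_k$ and $u_2\ge\dots\ge u_K$. Ties for the first position go to the largest upper bound, and $u_{K+1}=0$.

\begin{definition}
For a tolerance $\eps>0$, let
\[
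m(\eps)=\min\Big\{m\ge1:\ u_{m+1}\le\max_{k\le m}\mu_k+\eps\Big\},\qquad
L_k(\eps)=\log_+\frac{\min\{\Delta_k,\,u_k-\mu^*\}}{\eps},
\]
\[
\alpha_k(\eps)=1+\frac{V}{\Delta_k+\eps},\qquad
\beta_k(\eps)=\frac{\Delta_k\,L_k(\eps)}{\kl(\mu_k,\mu^*)},
\]
with $\beta_k=0$ when $L_k=0$. The complexity of the instance at horizon $n$ is
\[
\Lambda_n=\Lambda_n(\mu)=\inf_{\eps>0}\Big\{n\eps+\sum_{k\le m(\eps)}\big(\alpha_k(\eps)+\beta_k(\eps)\big)\Big\}.
\]
\end{definition}

The arms after $m(\eps)$ cannot beat the earlier ones by more than $\eps$, and they are not charged. Each earlier arm is charged $\alpha_k$ for a test at constant confidence, and $\beta_k$ for the extra confidence that its headroom calls for.

We record four consequences of the definition.
\begin{itemize}
\item[(F1)] The quantities $m$, $\alpha_k$ and $\beta_k$ are nonincreasing in $\eps$.
\item[(F2)] The best of the first $m(\eps)$ arms has gap at most $\eps$, so its $\alpha_k$ is at least $1+V/(2\eps)$. Hence $\Lambda_n\ge1+\sqrt{Vn}$.
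\item[(F3)] If $2\le k\le m(\eps)$, then $u_k>\max_{i<k}\mu_i+\eps$, and $u_k\ge\mu_i$ for $i\ge k$. Hence $u_k\ge\max\{\mu^*,l_1+\eps\}$.
\item[(F4)] For a suboptimal arm, $VL_k/\Delta_k\le\beta_k\le2(1+V/\Delta_k)L_k\le6V/\eps$.
\end{itemize}
For (F4), use $\kl(\mu_k,\mu^*)\le\Delta_k^2/V$, Lemma~\ref{lem:kl}(i) below, and $\min\{\Delta_k,u_k-\mu^*\}\le\min\{\mu^*,1-\mu^*\}\le2V$.

\section{Concentration Tools}\label{sec:tools}

The three lemmas of this section are elementary or standard, and are proved in Appendix~\ref{app:tools}. For $0\le a<x\le1$, let
\[
D(a,x)=\frac{(x-a)^2}{x(1-a)}.
\]
This quantity is at most $1$ and is nondecreasing in $x$. It also satisfies $D(a,\frac{a+x}2)\ge D(a,x)/4$.

\begin{lemma}\label{lem:kl}
Let $0\le a<x\le1$.
\begin{itemize}
\item[(i)] Both $\kl(a,x)$ and $\kl(x,a)$ are at least $D(a,x)/2$.
\item[(ii)] If $a<y\le x<1$ and $r=\frac{x-a}{y-a}$, then $r^2\frac yx\kl(a,y)\le\kl(a,x)\le r^2\frac{1-y}{1-x}\kl(a,y)$.
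\item[(iii)] If $x<1$, then $\kl(\frac{a+x}2,x)\ge\kl(a,x)/16$.
\item[(iv)] The laws of $s$ i.i.d.\ Bernoulli variables with means $a$ and $x$ are within total variation $\sqrt{sD(a,x)}$.
\end{itemize}
\end{lemma}

Now let $X_1,X_2,\dots\in[0,1]$ be i.i.d.\ with mean $\mu$ and running averages $\bar X_s$. Put
\[
\kappa(s)=4\log\big(11\log_2(2s)\big),
\]
which is of order $\log\log s$. The next lemma is a peeling bound of the kind used in \cite{gc}.

\begin{lemma}\label{lem:lil}
Let $\chi^-$ and $\chi^+$ be the suprema of $(s\kl(\bar X_s,\mu)-\kappa(s))_+$ over the $s$ with $\bar X_s\le\mu$ and with $\bar X_s\ge\mu$, respectively, where an empty supremum is $0$. Then $\Pp(\chi^\pm>y)\le e^{-y/2}/64$ for all $y\ge0$.
\end{lemma}

For $x\in[0,1)$, the wealth of the universal portfolio is
\[
W_s(x)=\int_0^1w_s(\lambda,x)\,d\lambda,\qquad
w_s(\lambda,x)=\prod_{r\le s}\Big(1-\lambda+\lambda\frac{1-X_r}{1-x}\Big).
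\]
It is continuous and nondecreasing in $x$, and $W_s(0)\le1$.

\begin{lemma}\label{lem:bet}
Let $z\ge1$.
\begin{itemize}
\item[(i)] With probability at least $1-1/z$, we have $W_s(x)\le z$ for all $s$ and all $x<\mu$.
\item[(ii)] $W_s(x)\ge w_s(\lambda,x)/(e(s+1))$ for all $\lambda\in[0,1]$.
\item[(iii)] If $\mu<x<1$, then $\Pp(W_s(x)\le z)\le e(s+1)z\,e^{-sD(\mu,x)/8}$.
\end{itemize}
\end{lemma}

\section{Priced Under-exploration for Stochastic Bandits with Mean Bounds}

PRUE (Algorithm~\ref{alg}) divides time in two ways. For $N=1,2,4,\dots$, \emph{epoch} $N$ consists of the rounds $N\le t<2N$. The \emph{phases} $j=0,1,\dots$ have lengths that depend on the data. A \emph{block} is a nonempty intersection of an epoch and a phase.

\textbf{Setting the price:} Let $x_t$ be the index of the arm played in round $t$. The \emph{shortfall} of that round is $c_t=1-Y_t/x_t\le1$. The \emph{peak} of a block is the largest partial sum of its shortfalls so far, counting the empty sum. The price $\theta_t\in[0,1]$ is the peak of the current block before round $t$, divided by $N$.

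\textbf{Forming the indices:} Let $s_k$ and $\hat\mu_k$ be the number and the average of the rewards from arm $k$ in the current phase. Define the penalty
\[
g_k(x)=\exp\Big(\tfrac1{16}\big(s_k\kl(\hat\mu_k,x)-\kappa(s_k)\big)_+\Big)
\quad\text{if }s_k\ge1\text{ and }x>\hat\mu_k,
\]
and $g_k(x)=1$ otherwise. Let $W^{(k)}$ be the wealth computed from \emph{all} past rewards of arm $k$, and let $f(N)=2N\log^3(eN)$. The index is $U_k=\min\{G_k,H_k\}$, where
\begin{equation}\label{eq:index}
G_k=\max_{0\le x\le u_k}\frac{x}{1+\theta_t\,g_k(x)},\qquad
H_k=\sup\{x\in[0,1):W^{(k)}(x)\le f(N)\}.
\end{equation}
When $\theta_t=0$ we set $G_k=u_k$. We have $U_k>0$ whenever $u_k>0$, so the rule below gives $x_t>0$.

\begin{algorithm}[h]
\caption{\textbf{PR}iced \textbf{U}nder-\textbf{E}xplore (PRUE)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} the mean bounds, numbered as in Section~\ref{sec:setting}. Start phase $j=0$.
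\FOR{$t=1,2,\dots$}
\STATE Compute the price $\theta_t$ and the indices $U_k$.
\STATE Let $m_t$ be the least $m\ge1$ with $\max_{k\le m}U_k\ge u_{m+1}/(1+3\theta_t)$.
\STATE Play $A_t\in\arg\max_{k\le m_t}U_k$, set $x_t=U_{A_t}$, observe $Y_t$ and update the peak.
\STATE If the peaks of the blocks of phase $j$ sum to more than $2^j$, move to phase $j+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Key Ideas}

\textbf{1. Paying for optimism:} The index $G_k$ may claim any mean $x$ that the bounds allow, but it is penalized by the evidence against $x$. Roughly, arm $k$ stays competitive only while $g_k(x)\lesssim(x-\mu^*)/\eps$ for some $x\le u_k$, where $\eps=\mu^*\theta_t$. This produces $L_k(\eps)$ in place of $\log n$, without an estimate of $\mu^*$.

\textbf{2. Learning the tolerance:} The price rises when exploration is expensive, which shortens the list of arms in use. The prices in a block sum to at most its peak. The loss from under-exploring is therefore of the same order as the exploration cost already observed.

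\textbf{3. Restarting:} Tests at constant confidence can lose the best arm, and the agent may then spend heavily on worse arms. This exhausts the budget of the phase, and the next phase starts from fresh samples. Once the budget is large enough, each phase fails with small constant probability.

\subsection{Regret Upper Bounds for PRUE}

Let $\Kinf(\nu,x)$ be the infimum of $\mathrm{KL}(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean greater than $x$.

\begin{theorem}\label{thm:upper}
For all mean bounds and all instances that satisfy them, PRUE has the following guarantees.
\begin{itemize}
\item[(a)] For all $n\ge1$ and $\eps>0$, we have $R_n\le C\,\Phi_n(\eps)$, where
\[
\Phi_n(\eps)=n\eps+\sum_{k\le m(\eps)}\big(\kappa(n)\alpha_k(\eps)+\beta_k(\eps)\big)+\log(2n).
\]
In particular, $R_n\le C\big(\kappa(n)\Lambda_n+\log(2n)\big)$.
\item[(b)] If the best arm is unique, then for all $n\ge1$ and $\delta>0$,
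\[
R_n\le C\,\frac{V\kappa(n)}{\delta}+C\log(2n)\Big(1+\sum_{k\in K_2(\delta)}\Big(1+\frac V{\Delta_k}\Big)\Big).
\]
\item[(c)] If $u_k<\mu^*$, then $\sup_n\E T_k(n)<\infty$. Moreover,
\[
\limsup_{n\to\infty}\frac{R_n}{\log n}\le\sum_{k\in K_2(0)}\frac{\Delta_k}{\Kinf(\nu_k,\mu^*)}.
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch]
The regret of phase $j$ is of order $2^j\mu^*$, whether or not the phase fails. Fix $\eps$. Rounds with price below $2\eps/\mu^*$ contribute about $n\eps/\mu^*$ to the peaks. At higher prices, as long as a near-optimal arm is not underestimated, only the first $m(\eps)$ arms are played, and arm $k$ contributes about $(\kappa(n)\alpha_k+\beta_k)/\mu^*$. A phase with $2^j\mu^*\ge C\Phi_n(\eps)$ is therefore likely to last beyond round $n$, which gives (a). The same argument shows that large underestimates of $\mu^*$ die out. After that, $H_k$ limits exploration, which gives (b) and (c). The full proof is in Appendix~\ref{app:upper}.
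\end{proof}

\subsection{Lower Bounds}

Let $\mathcal N_\eps(\mu)$ be the set of mean vectors that satisfy the bounds and can be obtained from $\mu$ in two steps. First, lower each coordinate by an amount in $[0,\eps]$. Then raise at most one coordinate, to a value no larger than $\mu^*+V+\eps$.

\begin{theorem}\label{thm:lower}
Fix the bounds, $\mu$, $n$ and $\eps>0$. Suppose that some policy, which may depend on all of these, has $R_n\le n\eps/16$ on every Bernoulli instance with means in $\mathcal N_\eps(\mu)$. Then
\[
\Lambda_n(\mu)\le130\,n\eps+10\big(1+\sqrt{Vn}\big).
\]
\end{theorem}

Call an instance \emph{near} $\mu$ if its means lie in $\mathcal N_\eps(\mu)$ for $\eps=\Lambda_n(\mu)/(300n)$. The \emph{local minimax regret} $\mathfrak M_n(\mu)$ is the infimum, over all policies, of the largest regret on the instances near $\mu$.

\begin{corollary}\label{cor:local}
If $\Lambda_n(\mu)\ge20(1+\sqrt{Vn})$, then
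\[
\frac{\Lambda_n(\mu)}{4800}\le\mathfrak M_n(\mu)\le\sup_{\nu\text{ near }\mu}R_n(\mathrm{PRUE},\nu)
\le C\big(\kappa(n)\Lambda_n(\mu)+\log(2n)\big).
\]
\end{corollary}

The remaining factor $\kappa(n)$ cannot be removed.

\begin{theorem}\label{thm:loglog}
Let $n$ be sufficiently large, and give each of $K=2\lceil n^{2/3}\rceil$ arms the interval $[0,\frac12]$. For every policy, even one that knows $n$, there is a Bernoulli instance with
\[
\Lambda_n\ge n^{2/3},\qquad \mathfrak M_n\le\Lambda_n,\qquad R_n\ge\frac{\Lambda_n\log\log n}{6000}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
We hide one arm of mean $\frac12$ among arms whose gaps lie on $J$ widely separated scales, each contributing equally to $\Lambda_n$. The policy may abandon the good arm with only constant total probability. At most scales it must therefore err with probability $O(1/J)$, which multiplies the cost of a test by $\log J$. Appendix~\ref{app:lower} proves all three results of this subsection.
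\end{proof}

\subsection{Comparison and Discussions}

\textbf{Finite horizons:} Table~\ref{tab} treats two examples in which all lower bounds are $0$.

In Example A, arm $1$ always pays $\frac12$ and has $u_1=1$. There are $n$ further arms, which pay $0$ and have $u_k=\frac12+n^{-1/3}$. For $\eps=n^{-1/3}$ we have $m(\eps)=1$, so PRUE has regret $O(n^{2/3})$. Under GLUE or B-kl-UCB, the index of arm $1$ falls below that of an unplayed arm after $O(n^{2/3}\log n)$ plays. Both policies have regret $(\frac12-o(1))n$.

In Example B there are $\lceil n^{2/3}\rceil$ arms with $u_k=\frac12$. One has mean $\frac12$ and the others have mean $\frac14$, so every $\beta_k$ is zero. In both examples, the standard $\sqrt{Kn}$ lower bound \cite{ls} shows that even an optimal worst-case guarantee for the given intervals is polynomially weaker than Theorem~\ref{thm:upper}(a).

\begin{table}[h]
\centering
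\caption{Orders of the regret guarantees.}\label{tab}
\begin{tabular}{lcc}
\toprule
& Example A & Example B\\
\midrule
GLUE, B-kl-UCB & $n$ & $n^{2/3}\log n$\\
Minimax regret for the given intervals & $n$ & $n^{5/6}$\\
PRUE & $n^{2/3}$ & $n^{2/3}\log\log n$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Long horizons:} Part (a) never gives less than $\sqrt{Vn}$, and parts (b) and (c) cover the range below that level. Part (b) replaces the first sum in \eqref{eq:glue} by one term that is linear in $1/\delta$ and independent of $|K_1(\delta)|$. Because of its constant and its extra logarithmic terms, it is not numerically below \eqref{eq:glue} on every instance.

The constant in (c) is never larger than that of GLUE. For $k\in K_2(0)$, the Bernoulli law with mean $\mu^*\in[l_1,u_k]$ is $\psi_k$-subgaussian \cite[Corollary 3.1]{sbss}, so
\[
\Kinf(\nu_k,\mu^*)\ge\kl(\mu_k,\mu^*)\ge\Delta_k^2/(2\psi_k^2).
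\]
The constant itself is classical \cite{bk,ht}. Part (c) shows that it can be kept together with (a).

\textbf{Worst case:} Let $K^+$ be the number of arms with $u_k\ge\mu^*$. By (F3) and (F4), part (a) gives
\[
R_n\le C\Big(\sqrt{K^+Vn\,\kappa(n)}+K^+\kappa(n)+\log(2n)\Big).
\]
For trivial intervals and constant $V$, this exceeds the rate of MOSS by a factor of order $\sqrt{\log\log n}$.

\section{Conclusion}

Above the noise level of one arm, and up to an additive $\log n$, PRUE is within a factor $O(\log\log n)$ of the local minimax regret for all mean bounds, instances and horizons. No policy attains a ratio of smaller order. We have not optimized the constants, and our indices take more work to compute than those of GLUE. We leave open whether an anytime policy can keep Theorem~\ref{thm:upper}(a) with no iterated logarithm in the worst case, and whether a similar result holds in the linear setting of \cite{sbss}.

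\appendix

\section{Proofs of the Concentration Tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
We use $\kl(a,x)=\int_a^x\frac{t-a}{t(1-t)}dt$ and $\kl(x,a)=\int_a^x\frac{x-t}{t(1-t)}dt$. Part (i) follows from $t(1-t)\le x(1-a)$.

For (ii), substitute $t=a+r(v-a)$ with $v\in(a,y]$. Then $1\le\frac tv\le\frac xy$ and $\frac{1-x}{1-y}\le\frac{1-t}{1-v}\le1$.

For (iii), let $I=\frac1x\int_a^x\frac{t-a}{1-t}dt$. The integrand of $\kl(a,x)$ is nondecreasing, so the upper half of the interval carries at least half of the integral. On that half $t\ge x/2$, and hence $\kl(a,x)\le4I$. With $v=(t+x)/2$, we also have
\[
\kl\big(\tfrac{a+x}2,x\big)=\frac14\int_a^x\frac{t-a}{v(1-v)}\,dt\ge\frac I4.
\]

For (iv), the affinity $\rho=\sqrt{ax}+\sqrt{(1-a)(1-x)}$ satisfies
\[
1-\rho^2=\frac{(x-a)^2}{\big(\sqrt{x(1-a)}+\sqrt{a(1-x)}\big)^2}\le D(a,x).
\]
Le Cam's inequality bounds the total variation by $\sqrt{1-\rho^{2s}}\le\sqrt{s(1-\rho^2)}$.
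\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lil}]
The cases $\mu\in\{0,1\}$ are trivial. The process $e^{\lambda s\bar X_s}/(1-\mu+\mu e^\lambda)^s$ is a supermartingale. Ville's inequality with the optimal $\lambda$ gives $\Pp(\exists s\ge m:\bar X_s\le z)\le e^{-m\kl(z,\mu)}$ for $z<\mu$, and likewise for upper deviations. If $2^i\le s<2^{i+1}$ and $s\kl(\bar X_s,\mu)>\kappa(s)+y$, then $\kl(\bar X_s,\mu)>(\kappa(2^i)+y)/2^{i+1}$. Therefore
\[
\Pp(\chi^\pm>y)\le\sum_{i\ge0}e^{-(\kappa(2^i)+y)/2}=\sum_{i\ge0}\frac{e^{-y/2}}{121(i+1)^2}\le\frac{e^{-y/2}}{64}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
If $\mu<1$, then $W_s(\mu)$ is a nonnegative martingale with mean one, and (i) follows from Ville's inequality. If $\mu=1$, then $W_s\le1$.

For (ii), let $p=1/(s+1)$. For $\lambda'\in(1-p)\lambda+[0,p]$, each factor of $w_s(\lambda',x)$ is at least $1-p$ times the corresponding factor of $w_s(\lambda,x)$. Integrate over this interval and use $(1-p)^s\ge1/e$.

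For (iii), let $v=\frac{x-\mu}{4x(1-\mu)}$ and $\lambda=v(1-x)\le\frac14$. The factors of $w_s(\lambda,x)$ are $1+v(x-X_r)\ge\frac34$. We have $\frac1{1+y}\le1-y+2y^2$ for $y\ge-\frac12$, and $\E(x-X_r)^2\le x(1-\mu)$. The reciprocal of each factor thus has mean at most $1-D(\mu,x)/8$. Apply (ii), and then Markov's inequality to $1/w_s(\lambda,x)$.
\end{proof}

\section{Regret of PRUE}\label{app:upper}

We generate the rewards of each arm from its own i.i.d.\ sequence. Given the history at the start of a phase, the unused rewards are again i.i.d., so Lemma~\ref{lem:lil} applies conditionally.

Call an epoch \emph{bad for $k$} if $H_k<\mu_k$ in one of its rounds, and let $\tau_k$ be the total length of these epochs. If $\tau_k\ge N$ for a power of two $N$, then some epoch $N'\ge N$ is bad for $k$. Lemma~\ref{lem:bet}(i) gives $\Pp(\tau_k\ge N)\le1/f(N)$, and hence
\begin{equation}\label{eq:tau}
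\E[\tau_k\log(e+\tau_k)]\le C.
\end{equation}
In any round with $H_k\ge\mu_k$, we have
\begin{equation}\label{eq:opt}
U_k\ge\frac{\mu_k}{1+\theta_tg_k(\mu_k)},\qquad x_t\ge\frac{\mu_k}{1+3\theta_tg_k(\mu_k)}.
\end{equation}
The first inequality takes $x=\mu_k$ in \eqref{eq:index}. For the second, either $k\le m_t$ and $x_t\ge U_k$, or $k>m_t$ and $x_t\ge u_k/(1+3\theta_t)$.

Let $b_j=2^j\mu^*$, and let $\xi_j\ge1$ be the supremum of $g_*(\mu^*)$ over phase $j$. Given the start of the phase, Lemma~\ref{lem:lil} yields $\Pp(\xi_j>z)\le z^{-8}$ for $z\ge1$, so $\E\xi_j^6\le C$. Let $I_j$ be the event that phase $j$ starts by round $n$, and put
\[
B_n=\max\{b_j\xi_j^2:\ I_j\text{ holds}\}.
\]
The peaks of phase $j$ sum to at most $2^j$ before each of its rounds, and to at most $2^{j+1}$ at its end. An epoch is \emph{good} if it is not bad for $*$. We first bound the regret in terms of $B_n$.

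\begin{lemma}\label{lem:regret}
The sum of $\mu^*-Y_t$ over the rounds $t\le n$ of any collection of good epochs is at most $32B_n$. In each round $t\le n$ of a good epoch $N$, we have $\mu^*-x_t\le3B_n/N$.
\end{lemma}

\begin{proof}
Consider a block of phase $j$ in a good epoch $N$, cut off at round $n$, with final peak $M$. By \eqref{eq:opt}, $\mu^*/x_t\le1+3\xi_j\theta_t$. Since $\theta_t\le2^j/N$, this gives the second claim. It also gives
\[
\mu^*-Y_t=\mu^*c_t+Y_t(\mu^*/x_t-1)\le\mu^*c_t+3\xi_jMY_t/N.
\]
If $\sum(\mu^*-Y_t)>0$ over the block, then $\sum Y_t\le N\mu^*$. In all cases, therefore, $\sum(\mu^*-Y_t)\le4\xi_j\mu^*M$. Summing over blocks gives at most
$8\sum_jb_j\xi_j\le8\sqrt{B_n}\sum_j\sqrt{b_j}\le32B_n$, where $j$ ranges over the phases that start by round $n$.
\end{proof}

Next fix $\eps\le\mu^*/2$, write $m=m(\eps)$, and let $i$ be the best of the first $m$ arms. Call round $t$ \emph{regular} if
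\[
\theta_t\ge2\eps/\mu^*,\qquad g_i(\mu_i)=1,\qquad H_i\ge\mu_i.
\]
This event is determined before $Y_t$ is observed. By (F2), $\mu_i\ge\mu^*/2$. In a regular round, both $\mu^*$ and $u_{m+1}$ are therefore at most $\mu_i+\eps\le(1+\theta_t)\mu_i$. For $\theta\le1$ we have $(1+\theta)^2\le1+3\theta$ and $(1+\theta)(1+3\theta)\le1+7\theta$. So \eqref{eq:opt} gives, in every regular round,
\begin{equation}\label{eq:regular}
A_t\le m_t\le m,\qquad x_t\ge\frac{\mu^*}{1+7\theta_t}\ge\frac{\mu^*}8,\qquad \theta_tx_t\ge\frac\eps4.
\end{equation}
Let $d_t=\mu^*(1-\mu_{A_t}/x_t)_+$, the positive part of the conditional mean of $\mu^*c_t$.

\begin{lemma}\label{lem:drift}
Given the start of a phase, the expected sum of $d_t$ over its regular rounds $t\le n$ is at most $C\sum_{k\le m}(\kappa(n)\alpha_k+\beta_k)$.
\end{lemma}

\begin{proof}
Fix $k\le m$. Let $\bar\Delta=\max\{\Delta_k,\eps\}\le\mu^*$ and $\bar\kappa=\kappa(n)+\chi^+$, where $\chi^+$ refers to the rewards of arm $k$ from the start of the phase. Then $\E\bar\kappa\le\kappa(n)+1$. The first play of $k$ in the phase contributes at most $1\le\alpha_k$. Consider a later regular play with $d_t>0$, so that $s=s_k\ge1$ and $x_t>\mu_k$.

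\emph{Step 1: locating the maximizer.} Let $x$ attain the maximum in $G_k$, and let $g=g_k(x)$. Then $x\ge x_t(1+\theta_tg)$. By \eqref{eq:regular},
\[
x-x_t\ge\theta_tx_t\ge\eps/4,\qquad \mu^*-x_t\le7\theta_tx_t\le7(x-x_t),\qquad x-\mu^*\ge\theta_tx_t(g-7).
\]
It follows that $x-\mu_k\ge\bar\Delta/7$ and $g\le7+4(x-\mu^*)_+/\eps$. Put
\[
r=(x-\mu_k)/\bar\Delta,\qquad q=r\mu^*/x.
\]
Then $r\ge\frac17$, $q\le8r$ and $d_t\le q\bar\Delta$. Since $(x-\mu_k)/x$ is nondecreasing in $x$, we also have $q\ge\mu^*/(7\mu_k+\bar\Delta)\ge\frac18$. If $x>\mu^*$, then $x-\mu^*\le\min\{u_k-\mu^*,r\bar\Delta\}\le\max\{1,r\}\,\eps e^{L_k}$. Hence
\begin{equation}\label{eq:logg}
\log g\le C\sqrt r+L_k\mathbf 1\{x>\mu^*\}.
\end{equation}

\emph{Step 2: bounding the sample size.} If $\hat\mu_k\ge(\mu_k+x)/2$, then Lemma~\ref{lem:kl}(i) gives
\[
sD(\mu_k,x)\le8s\kl(\hat\mu_k,\mu_k)\le8\bar\kappa.
\]
Otherwise $x<1$ because $g$ is finite, and Lemma~\ref{lem:kl}(iii) gives
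\[
s\kl(\mu_k,x)\le16s\kl(\hat\mu_k,x)\le16(\kappa(n)+16\log g).
\]
By \eqref{eq:logg} and Lemma~\ref{lem:kl}(i), in both cases at least one of the following holds:
\begin{itemize}
\item[(A)] $sD(\mu_k,x)\le C\bar\kappa\sqrt r$;
\item[(B)] $x>\mu^*$, $L_k>0$ and $s\kl(\mu_k,x)\le CL_k$.
\end{itemize}
Under (A), we use $D(\mu_k,x)=rq\bar\Delta^2/(\mu^*(1-\mu_k))\ge rq\bar\Delta/(2\alpha_k)$. Under (B), we have $\bar\Delta=\Delta_k$, and Lemma~\ref{lem:kl}(ii) gives $\kl(\mu_k,x)\ge rq\kl(\mu_k,\mu^*)$. Since $r\ge\max\{\frac17,\frac q8\}$, either alternative implies
\[
sq^{3/2}\le S:=C(\bar\kappa\alpha_k+\beta_k)/\bar\Delta.
\]

\emph{Step 3: summing.} We conclude that $s\le23S$ and $d_t\le\bar\Delta(S/s)^{2/3}$. Different plays in the phase have different $s$, so their contributions sum to at most $9\bar\Delta S$. Take expectations and sum over $k$.
\end{proof}

Call $\phi:[0,\infty)\to[0,\infty)$ \emph{admissible} if $\phi(0)=0$, $\phi(b)/b$ is nondecreasing, and $\phi(b)/b^3$ is nonincreasing.

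\begin{lemma}\label{lem:budget}
Let $n\ge1$ and $\eps>0$, and let $i$ be the best of the first $m(\eps)$ arms. For every admissible $\phi$,
\[
\E\phi(B_n)\le C\phi(\Phi_n(\eps))+C\,\E\phi(\tau_i).
\]
\end{lemma}

\begin{proof}
Write $\Phi=\Phi_n(\eps)$ and $\Theta=C_0\Phi+2\tau_i$, where $C_0\ge2$ is a large universal constant. We claim that
\begin{equation}\label{eq:rec}
\Pp(I_{j+1})\le\Pp(b_j\le\Theta)+\Pp(I_j)/16.
\end{equation}
If $\eps>\mu^*/2$, then $I_{j+1}$ forces $2^j<n$ and so $b_j\le2n\eps\le\Theta$. The claim is also trivial if $b_j\le C_0\Phi$. Assume from now on that $\eps\le\mu^*/2$ and $b_j>C_0\Phi$. Condition on the start of phase $j$, and consider only its rounds $t\le n$.

For each epoch $N$, let $Z_N$ be the largest absolute partial sum of $\mu^*(\mu_{A_t}-Y_t)/x_t$ over the regular rounds of the corresponding block. By \eqref{eq:regular}, these martingale differences have conditional variance at most $64(V+\Delta_{A_t})$. In a regular round, $\mu_{A_t}\ge(\mu^*-d_t)/(1+7\theta_t)$, so $\Delta_{A_t}\le d_t+7\mu^*\theta_t$. The prices in a block sum to at most its peak. By Lemma~\ref{lem:drift}, the expected sum of $\Delta_{A_t}$ over regular rounds is therefore at most $C\Phi+14b_j\le Cb_j$. There are at most $\log_2(2n)$ epochs, so Doob's inequality, Cauchy--Schwarz and (F2) give
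\[
\E\sum_NZ_N\le C\sqrt{Vn}+C\sqrt{b_j\log(2n)}\le C\sqrt{b_j\Phi}.
\]

With probability at least $63/64$, we have $g_i(\mu_i)=1$ throughout the phase. Suppose that this holds. Within a block the price never decreases, and the peak is at most $2N\eps/\mu^*+1$ until the price reaches $2\eps/\mu^*$. From then on, each round is either regular or belongs to an epoch that is bad for $i$. As $c_t\le1$, the sum of the peaks, multiplied by $\mu^*$, is at most $\tau_i+X$, where
\[
X=4n\eps+\log_2(2n)+\sum_{t\text{ regular}}d_t+\sum_NZ_N.
\]
We have $\E X\le C\sqrt{b_j\Phi}\le Cb_j/\sqrt{C_0}$, with $C$ independent of $C_0$. For large $C_0$, Markov's inequality gives $\Pp(X>b_j/2)\le1/32$. If $X\le b_j/2$ and $b_j>2\tau_i$, the phase does not end by round $n$. Since $\frac1{64}+\frac1{32}\le\frac1{16}$, this proves \eqref{eq:rec}.

Let $\Sigma=\sum_j\phi(b_j)\Pp(I_j)$, which is a finite sum. Admissibility gives $\phi(2b)\le8\phi(b)$ and $\sum_j\phi(b_j)\mathbf 1\{b_j\le\Theta\}\le2\phi(\Theta)$. Thus \eqref{eq:rec} yields $\Sigma\le\phi(b_0)+16\E\phi(\Theta)+\Sigma/2$. Since $b_0\le\Theta$, we get $\Sigma\le34\E\phi(\Theta)$. Finally,
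\[
\E\phi(B_n)\le\sum_j\phi(b_j)\E[\mathbf 1_{I_j}\xi_j^6]\le C\Sigma,
\qquad \phi(\Theta)\le C\phi(\Phi)+C\phi(\tau_i).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Part (a).} Lemma~\ref{lem:regret} gives $R_n\le\E\tau_*+32\E B_n$. Apply \eqref{eq:tau} and Lemma~\ref{lem:budget} with $\phi(b)=b$.

For the other two parts we use the admissible functions $\phi_N(b)=\min\{b,\,b^3/(N\eta)^2\}$, with $\eta>0$ chosen below. They satisfy $b\le9\phi_N(b)$ whenever $b\ge N\eta/3$.

\textbf{Part (b).} Put $\eta=\min\{\delta,\min_{k\ne*}\Delta_k/2\}$ and $\kappa=\kappa(2n)\le C\kappa(n)$, and let
\[
\Gamma=\log(2n)\Big(1+\sum_{k\in K_2(\delta)}(1+V/\Delta_k)\Big),\qquad N_0=\Gamma/\eta+V\kappa/\eta^2.
\]
It suffices to prove $R_n\le CN_0\eta$. Indeed, the smallest gap either exceeds $\delta$ or belongs to an arm of $K_2(\delta)$, so $V\kappa/\eta\le2V\kappa/\delta+C\Gamma$.

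For $n'\le2n$, take $\eps=\sqrt{V\kappa/n'}+1/n'$. By (F3), the first $m(\eps)$ arms lie in $\{1,*\}\cup K_2(0)$. By (F4),
\begin{equation}\label{eq:phib}
\Phi_{n'}(\eps)\le C(\Gamma+\sqrt{Vn'\kappa})\le C\eta\big(N_0+\sqrt{N_0n'}\big).
\end{equation}
By part (a), the epochs $N\le\min\{n,N_0\}$ contribute at most $CN_0\eta$. The epochs that are not good contribute at most $\E\tau_*\le C$.

Call a play of $k\in K_2(\delta)$ \emph{ordinary} if $H_k>\mu_k+\Delta_k/2$. In the epochs $N\le n$, such a play requires $W^{(k)}(\mu_k+\Delta_k/2)\le f(n)$. By Lemma~\ref{lem:bet}(iii), the expected number of these plays is at most
\[
\sum_{0\le s<2n}\min\big\{1,\,2en f(n)e^{-sD(\mu_k,\mu^*)/32}\big\}\le\frac{C\log(2n)}{D(\mu_k,\mu^*)}.
\]
Since $\Delta_k/D(\mu_k,\mu^*)\le1+V/\Delta_k$, ordinary plays contribute at most $C\Gamma$. Every other suboptimal play has $x_t\le\mu^*-\eta$. In a good epoch $N$, this forces $B_{2N}\ge N\eta/3$ by Lemma~\ref{lem:regret}.

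Let $P_N$ be the sum of $\Delta_{A_t}$ over epoch $N$. Let $\sigma_N=1+\sqrt{VN}$ and $\lambda=1/(2\sigma_N)$. Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum_t[\lambda(Y_t-\mu_{A_t})-\lambda^2(V+\Delta_{A_t})]$ is a supermartingale over the epoch. Hence there is $Q_N\ge0$ with $\Pp(Q_N>y)\le e^{-y}$ such that
\[
\sum_t(Y_t-\mu_{A_t})\le\lambda(VN+P_N)+Q_N/\lambda.
\]
In a good epoch, Lemma~\ref{lem:regret} now gives
\[
P_N\le64B_{2N}+\sigma_N(1+4Q_N)\le68\tilde B_N,\qquad \tilde B_N=\max\{B_{2N},\sigma_N(1+Q_N)\}.
\]
The non-ordinary plays of that epoch therefore cost at most $C\phi_N(\tilde B_N)$. For $N_0<N\le n$, Lemma~\ref{lem:budget}, (F2), \eqref{eq:tau} and \eqref{eq:phib} give
\[
\E\phi_N(\tilde B_N)\le C\phi_N(\eta\sqrt{N_0N})+C\le C\eta N_0^{3/2}N^{-1/2}+C.
\]
The sum over these epochs is at most $CN_0\eta$, as required.

\textbf{Part (c).} Here constants may depend on the instance. Fix $\eta>0$. By Lemma~\ref{lem:regret}, the total number of rounds with $x_t\le\mu^*-\eta$ is at most
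\[
\tau_*+\sum_NN\mathbf 1\{B_{2N}\ge N\eta/3\}\le\tau_*+\frac{27}\eta\sum_N\phi_N(B_{2N}).
\]
By (F4), $\Phi_{2N}(N^{-1/2})=O(N^{3/5})$, and $\sum_N\phi_N(N^{3/5})<\infty$ because $N$ runs over powers of two. Also $\sum_N\phi_N(\tau_i)\le C\tau_i\log(e+\tau_i/\eta)$ for every arm $i$. By Lemma~\ref{lem:budget} and \eqref{eq:tau}, the number of these rounds has finite mean. Since $x_t\le u_{A_t}$, the first claim follows.

Now let $k$ be suboptimal and $X\sim\nu_k$. Choose $0\le y<\mu^*$, $0<\lambda<1$ and $\gamma$ with
\begin{equation}\label{eq:dual}
0<\gamma<\E\log\Big(1-\lambda+\lambda\frac{1-X}{1-y}\Big).
\end{equation}
Apart from a finite expected number of rounds, a play of $k$ by round $n$ requires $W_s(y)\le f(n)$, where $s$ counts the earlier plays of $k$. For $s>\log f(n)/\gamma$, Lemma~\ref{lem:bet}(ii) then gives $\log w_s(\lambda,y)\le\gamma s+\log(e(s+1))$. The left side is a sum of bounded i.i.d.\ terms with mean above $\gamma$. By Hoeffding's inequality, these events have probabilities that are summable in $s$. Hence $\E T_k(n)\le\log f(n)/\gamma+O(1)$.

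For $x<1$, the duality formula of \cite{ht} states that
\[
\Kinf(\nu_k,x)=\max_{\lambda\in[0,1]}\E\log\Big(1-\lambda+\lambda\frac{1-X}{1-x}\Big).
\]
By concavity in $\lambda$ and continuity in $y$, we can take $\gamma$ in \eqref{eq:dual} arbitrarily close to $\Kinf(\nu_k,\mu^*)$ when $\mu^*<1$. When $\mu^*=1$, we can take $\gamma$ arbitrarily large, since $\Pp(X<1)>0$. Summing over $K_2(0)$ completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

We use two standard facts \cite[Chapters 14 and 15]{ls}. If two instances differ only in arm $k$, the divergence between their laws over $n$ rounds is $\E T_k(n)\,\mathrm{KL}(\nu_k,\nu_k')$. For any event $E$, the Bretagnolle--Huber inequality gives $\Pp(E)+\Pp'(E^c)\ge\frac12e^{-\mathrm{KL}(\Pp,\Pp')}$. We abbreviate $T_k(n)$ to $T_k$.

\subsection{The Local Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
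\textbf{The terms $\beta_k$.} Suppose that $h=\min\{\Delta_k,u_k-\mu^*\}>\eps$. Let $\Pp$ be the law under $\mu$, and let $\Pp'$ be the law after raising $\mu_k$ to $\mu^*+h/2$. This vector lies in $\mathcal N_\eps(\mu)$ because $h\le2V$. By Markov's inequality,
\[
\Pp(T_k>n/2)\le\frac{\eps}{8h},\qquad \Pp'(T_k\le n/2)\le\frac{\eps}{4h}.
\]
Hence $\E T_k\cdot\kl(\mu_k,\mu^*+h/2)\ge\log(h/\eps)$. Lemma~\ref{lem:kl}(ii) bounds this $\kl$ by $\frac92\kl(\mu_k,\mu^*)$. Therefore
\[
\sum_k\beta_k(\eps)\le\frac92\sum_k\Delta_k\E T_k\le n\eps.
\]

\textbf{The terms $\alpha_k$.} Put $y=\max\{l_1,\mu^*-\eps\}$, $x=y+\eps/2$ and $\mu^0_k=\min\{\mu_k,y\}$. Then $\mu^0\in\mathcal N_\eps(\mu)$, and its best mean is $y$. For $2\le k\le m(\eps)$, let $\mu^k$ be $\mu^0$ with coordinate $k$ raised to $x$. By (F3), $\mu^k\in\mathcal N_\eps(\mu)$. Set
\[
\gamma_k=x-\mu_k^0\in[\eps/2,\,\Delta_k+\eps],\qquad D_k=D(\mu_k^0,x),\qquad
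s=\Big\lfloor\min\Big\{\frac1{16D_k},\frac n2\Big\}\Big\rfloor.
\]
Under $\mu^k$ all other arms have gap at least $\eps/2$, so $T_k>s$ with probability at least $\frac34$. This event depends on arm $k$ only through its first $s$ rewards. By Lemma~\ref{lem:kl}(iv), it has probability at least $\frac12$ under $\mu^0$. Thus
\[
\E_{\mu^0}T_k\ge\frac{s+1}2\ge\min\Big\{\frac1{32D_k},\frac n4\Big\}.
\]
The product $x(1-\mu_k^0)$ is at least $\gamma_k$, and also at least $y(1-y)\ge V-\eps\ge V-2\gamma_k$. It is therefore at least $(V+\gamma_k)/4$, which gives $\gamma_k/D_k\ge\alpha_k(\eps)/4$. Consequently,
\[
\sum_{k=2}^{m(\eps)}\min\Big\{\frac{\alpha_k(\eps)}{128},\frac{n\eps}8\Big\}
\le\sum_{k=2}^{m(\eps)}\gamma_k\E_{\mu^0}T_k\le R_n(\mu^0)+\frac{n\eps}2\le n\eps.
\]
At most eight of these minima equal $n\eps/8$. After we set aside those arms and arm $1$, the remaining $\alpha_k(\eps)$ sum to at most $128n\eps$.

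Finally, evaluate the definition of $\Lambda_n$ at $\eps'=\max\{\eps,\sqrt{V/n}\}$. Each arm set aside has $\alpha_k(\eps')\le1+\sqrt{Vn}$. By (F1),
\[
\Lambda_n\le(n\eps+\sqrt{Vn})+128n\eps+9(1+\sqrt{Vn})+n\eps.\qedhere
\]
\end{proof}

The next lemma shows that the neighbours of $\mu$ are not much harder than $\mu$ itself.

\begin{lemma}\label{lem:stable}
If $\mu'\in\mathcal N_\eps(\mu)$, then $\Lambda_n(\mu')\le C(\Lambda_n(\mu)+n\eps)$.
\end{lemma}

\begin{proof}
Fix $\zeta\ge\eps$. Unprimed quantities refer to $\mu$ at tolerance $\zeta$, and primed ones to $\mu'$ at tolerance $3\zeta$. We have $m'\le m$, $-\zeta\le\mu'^*-\mu^*\le V+\zeta$ and $V'\le2V+\zeta$. By (F1), it suffices to show
\[
\sum_{k\le m}(\alpha'_k+\beta'_k)\le C\sum_{k\le m}(\alpha_k+\beta_k).
\]
The raised arm contributes at most $C(1+V/\zeta)$ by (F4), which (F2) covers.

For any other arm, $\Delta_k-\zeta\le\Delta_k'\le\Delta_k+V+2\zeta$, and so $\alpha_k'\le2\alpha_k$. Suppose that $\beta_k'>0$. Then $\Delta'_k$ and $u_k-\mu'^*$ both exceed $3\zeta$. This implies $2V'>3\zeta$, so $\zeta\le4V$ and $V'\le6V$. It also implies $u_k-\mu^*>2\zeta$ and $u_k-\mu'^*\le\frac32(u_k-\mu^*)$. There are two cases.

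If $\Delta_k'\le18V$, put $\bar\Delta=\max\{\Delta_k,\zeta\}\le2\Delta_k'$. Then $L_k'\le L_k+\log_+(\Delta_k'/\bar\Delta)\le L_k+\Delta_k'/\bar\Delta$. By (F4),
\[
\beta_k'\le48VL_k'/\Delta_k'\le48V(2L_k+1)/\bar\Delta\le96(\alpha_k+\beta_k).
\]

If $\Delta_k'>18V$, then $\Delta_k\ge\Delta_k'/2\ge2\zeta$, and so $L_k'\le L_k$. By Lemma~\ref{lem:kl}(ii),
\[
\kl(\mu_k',\mu'^*)\ge\kl(\mu_k,\mu^*-\zeta)\ge\kl(\mu_k,\mu^*)/6.
\]
Hence $\beta_k'\le12\beta_k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
For $\eps=\Lambda_n/(300n)$, the conclusion of Theorem~\ref{thm:lower} is false, because $\frac{130}{300}+\frac12<1$. Hence $\mathfrak M_n\ge n\eps/16$. The middle inequality holds by definition. The last follows from Theorem~\ref{thm:upper}(a) and Lemma~\ref{lem:stable}.
\end{proof}

\subsection{The Price of Adaptation}

\begin{proof}[Proof of Theorem~\ref{thm:loglog}]
\textbf{The instances.} Let $J=\lfloor\sqrt{\log n}\rfloor$ and $\delta_j=J^{-j}$ for $j\in[J]$. Put $Z=\sum_j\delta_j$ and $S=KJ/Z$. Then $1/\delta_J=n^{o(1)}$ and $KJ^2/2\le S\le KJ^2$.

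Under $\Pp_0$, each arm independently receives type $j$ with probability $\delta_j/Z$, and is then Bernoulli with mean $\frac12-\delta_j$. For $k>K/2$, let $\Pp_k$ be the same law, except that arm $k$ has mean $\frac12$.

Consider an instance in the support of $\Pp_k$. For $\eps<\delta_J$ we have $m(\eps)\ge k$, so $\Lambda_n\ge\min\{k,n\delta_J\}\ge n^{2/3}$. Always playing arm $k$ has regret at most $n\eps$ on $\mathcal N_\eps(\mu)$, so $\mathfrak M_n\le\Lambda_n$. All the terms $\beta_i$ vanish, and taking $\eps=n^{-1/2}$ gives
\[
\E_k\Lambda_n\le2\sqrt n+K+S/4\le S.
\]
Suppose that a policy has $R_n\le\Lambda_n(\log J)/2000$ on all of these instances. Its expected regret under each $\Pp_k$ is then at most $R=S(\log J)/2000$. We derive a contradiction, which proves the theorem since $\log J\ge\frac13\log\log n$.

\textbf{Truncated counts.} Give a play of arm $i$ the cost $\frac12-\mu_i$. Let $T_k'$ count the plays of arm $k$ by round $n$ that are made while the total cost of earlier plays of the \emph{other} arms is at most $8R$. Since $8R/\delta_J\le n/2$, Markov's inequality gives
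\[
\Pp_k(T_k'<n/2)\le1/8.
\]
The event $\{T_k'\le s\}$ is determined by the first $s$ rewards of arm $k$, the types and rewards of the other arms, and the randomness of the policy.

\textbf{Most scales need many samples.} Let $s_0=-1$ and $s_j=\lfloor(\log J)/(20\delta_j^2)\rfloor<n/2$. The events $E_j=\{s_{j-1}<T_k'\le s_j\}$ are disjoint, so at least $J/2$ indices satisfy $\Pp_k(E_j)\le2/J$. Fix such a $j$, and let $\Pp_{k,j}$ be $\Pp_0$ conditioned on arm $k$ having type $j$. We have $\kl(\frac12-\delta_j,\frac12)\le4\delta_j^2$. For $j\ge2$ and large $n$, Pinsker's inequality gives
\[
\Pp_{k,j}(T_k'\le s_{j-1})\le\tfrac18+\sqrt{2s_{j-1}\delta_j^2}\le\tfrac14,
\]
and for $j=1$ this event is empty. Data processing and $\kl(p,q)\ge p\log(1/q)-\log2$ give
\[
\Pp_{k,j}(E_j)\log(J/2)\le4s_j\delta_j^2+\log2\le\tfrac15\log J+\log2.
\]
So $\Pp_{k,j}(E_j)\le\frac14$ for large $n$, and hence $\Pp_{k,j}(T_k'>s_j)\ge\frac12$.

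\textbf{Adding the costs.} Let $\sigma=(\log J)/\delta_J$ and $X_k=\min\{\sigma,(\frac12-\mu_k)T_k'\}$. Each of the indices $j$ above contributes at least $\frac{\delta_j}Z\cdot\frac12\cdot\frac{\log J}{20\delta_j}$ to $\E_0X_k$. Therefore
\[
\E_0\sum_{k>K/2}X_k\ge\frac K2\cdot\frac J2\cdot\frac{\log J}{40Z}=\frac{S\log J}{160}.
\]
On the other hand, consider the last play counted by any $T_k'$, if there is one, and let $k_0$ be its arm. All counted plays of other arms came earlier, so together they cost at most $8R$. Also $X_{k_0}\le\sigma$. On every sample path, then,
\[
\sum_{k>K/2}X_k\le8R+\sigma=\frac{S\log J}{250}+n^{o(1)}.
\]
Since $S\ge n^{2/3}$, the last two displays contradict each other for large $n$.
\end{proof}

\end{document}
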